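# Kernel Logistic Regression and the Maximum Margin: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, kernel logistic regression (KLR) converges in direction to the margin-maximizing support vector machine (SVM) as its regularization is removed. In this paper, we give a shorter proof of this theorem of Zhu & Hastie (2004). The proof applies the binomial theorem to the likelihood, and then the parallelogram law to the two fitted directions. It needs no lemmas, no approximation of the logistic loss by the exponential loss, no subsequences and no duality. It covers an unpenalized intercept and feature spaces of any dimension, and it yields an error bound at every level of regularization. The same argument handles the multi-class case.

**Keywords:** classification, kernel methods, logistic regression, margin maximization, multi-class learning, support vector machines.

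## 1 Introduction

In two-class classification, one observes pairs $(\mathbf{x}_1,y_1),\ldots,(\mathbf{x}_n,y_n)$ with $y_i\in\{-1,1\}$, fits a real function $f$, and labels a new input by the sign of $f$. When the classes can be separated, the support vector machine (SVM) chooses $f$ by looking only at the worst-placed observations. Kernel logistic regression (KLR) chooses $f$ through a likelihood to which every observation contributes.

Theorem 1 of Zhu & Hastie (2004) says that the two choices agree in the limit of weak regularization. In this paper, we prove that theorem in three displayed lines. Our contribution is the proof: the theorem is theirs, and rates of convergence were already given by Ji & Telgarsky (2018).

In section (2), we state the theorem and review earlier proofs. In section (3), we explain which steps the new argument removes. In section (4), we treat more than two classes. The complete proofs are in the Appendix.

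## 2 The margin and kernel logistic regression

Let $\mathbf{h}$ map the inputs into a real Hilbert space, of finite or infinite dimension, with the inner product written as $\mathbf{h}(\mathbf{x})^T\boldsymbol{\beta}$. For $f(\mathbf{x})=\beta_0+\mathbf{h}(\mathbf{x})^T\boldsymbol{\beta}$, define the margin and the negative log-likelihood by

$$m(f)=\min_i y_if(\mathbf{x}_i),\qquad G(f)=\sum_{i=1}^n\ln\left(1+e^{-y_if(\mathbf{x}_i)}\right).$$

The margin-maximizing SVM solves

$$D=\max_{\beta_0,\ \|\boldsymbol{\beta}\|=1} m(f), \tag{1}$$

and KLR solves

$$\min_{\beta_0,\ \|\boldsymbol{\beta}\|\le s} G(f). \tag{2}$$

We assume that both classes occur, since otherwise neither problem has a solution. The data are *separable* if $m(f)>0$ for some $f$, and then $D>0$.

The constraint in (2) is printed as $\|\boldsymbol{\beta}\|^2\le s$ in Zhu & Hastie (2004), but their normalization and their proof both use $\|\boldsymbol{\beta}\|\le s$. For the constraint as printed, replace $s$ by $\sqrt{s}$ below.

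### 2.1 The SVM as a limit of KLR

**Theorem 1** *Let the data be separable. Let $(\beta_0^*,\boldsymbol{\beta}^*)$ be any solution of (1), and $(\hat\beta_0(s),\hat{\boldsymbol{\beta}}(s))$ any solution of (2). Then, for every $s>0$,*

$$\left\|\frac{\hat{\boldsymbol{\beta}}(s)}{s}-\boldsymbol{\beta}^*\right\|^2\le\frac{4n\ln 2}{sD}. \tag{3}$$

*In particular, $\hat{\boldsymbol{\beta}}(s)/s\to\boldsymbol{\beta}^*$ as $s\to\infty$, and $\boldsymbol{\beta}^*$ is unique.*

The proof is given in the Appendix. The original statement has a second clause, according to which every convergence point maximizes the margin even if $\boldsymbol{\beta}^*$ is not unique. Theorem 1 contains that clause, because it obtains convergence without assuming uniqueness.

### 2.2 Earlier proofs

Zhu & Hastie (2004) used two lemmas. The first shows that the fit eventually separates the data and has norm $s$. The second compares the losses along two separating directions. A neighborhood argument then identifies the convergence points. Their proof omits the intercept, and its last step relies on compactness. Rosset *et al.* (2004) extended the result to other losses and norms.

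Several later papers have returned to the question. Nacson *et al.* (2019, Lemma 3) gave the shortest argument we know, but for the exponential loss. They bounded the loss between its largest term and $n$ times that term, so that the fitted margin is within $\ln n$ of the best possible. Convergence of the coefficients is then a separate limiting argument. Ji & Telgarsky (2018, section 4.2) obtained rates for the logistic loss without an intercept. They used a dual solution of the SVM, the Fenchel–Young inequality, and a comparison with the exponential loss that holds once the risk is small. Ji *et al.* (2020) covered general losses with exponential tails, Wei *et al.* (2019) covered homogeneous and multi-class models, and Lyu *et al.* (2025, Proposition 3.2) treated the penalized problem with an intercept.

## 3 The likelihood argument

The shortest proof for the logistic loss that we can assemble from these earlier arguments has four steps:

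1. Show that the fit separates the data once $s$ passes a threshold.
2. Bound its margin using $\frac12e^{-z}\le\ln(1+e^{-z})\le e^{-z}$ for $z\ge0$.
3. Extract convergent subsequences, after a reduction to finite dimension or in the weak topology, and show that their limits maximize the margin.
4. Prove that the maximizer is unique, or assume it.

Steps 3 and 4 can be exchanged for a duality theorem. Step 1 is needed because the lower bound in step 2 fails for very negative $z$.

### 3.1 From the likelihood to the margin

We work with $e^{G}$, the reciprocal of the likelihood. It is a product of $n$ factors of the form $1+t$, and

$$(1+t)^n=1+\sum_{k=1}^n\binom nk t^k\le 1+2^nt,\qquad 0\le t\le1. \tag{4}$$

We apply (4) only to the scaled SVM, which is already known to separate the data. For the KLR fit we simply keep one factor of the product. The leading 1's on the two sides then cancel exactly. The logarithm is never approximated, and the sign of the KLR margin plays no part. Thus step 1 disappears, and step 2 becomes (4).

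Comparing the fit with a scaled SVM is an idea common to the earlier proofs. The quantity we bound is in effect $-\ln(e^G-1)$, the smoothed margin that Lyu & Li (2020) used to study gradient descent. We have not found the use of (4) in this literature.

### 3.2 From the margin to the direction

We add the normalized KLR fit to the SVM. The sum has margin nearly $2D$, so its coefficient vector has length nearly 2. Two vectors in the unit ball with so long a sum must be close together.

This is the classical midpoint argument behind the Hilbert projection theorem, and it is also a standard way to prove step 4. Applied directly to the KLR fit, it gives convergence and uniqueness at once, so step 3 disappears as well.

## 4 Multi-class case

Now let $y_i\in\{1,\ldots,C\}$ with $C\ge2$. Let $\mathbf{f}=(f_1,\ldots,f_C)$ have its components in a reproducing kernel Hilbert space $\mathcal{H}_K$, with $\|\mathbf{f}\|^2=\sum_c\|f_c\|_{\mathcal{H}_K}^2$. Define

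$$m(\mathbf{f})=\min_{i,\ c\ne y_i}\left[f_{y_i}(\mathbf{x}_i)-f_c(\mathbf{x}_i)\right],\qquad G(\mathbf{f})=\sum_{i=1}^n\ln\Big(1+\sum_{c\ne y_i}e^{f_c(\mathbf{x}_i)-f_{y_i}(\mathbf{x}_i)}\Big).$$

The multi-class SVM with zero slack maximizes $m(\mathbf{f})$ over $\|\mathbf{f}\|=1$. Let $\mathbf{f}^*$ be a solution, and $D=m(\mathbf{f}^*)$. Multi-class KLR minimizes $\frac1nG(\mathbf{f})+\frac\lambda2\|\mathbf{f}\|^2$. Let $\hat{\mathbf{f}}_\lambda$ be its solution, and $s_\lambda=\|\hat{\mathbf{f}}_\lambda\|$.

**Theorem 2** *Let the data be pairwise separable, i.e. $D>0$. Then $s_\lambda\to\infty$ as $\lambda\to0$, and whenever $s_\lambda>0$,*

$$\left\|\frac{\hat{\mathbf{f}}_\lambda}{s_\lambda}-\mathbf{f}^*\right\|^2\le\frac{4n\ln C}{s_\lambda D}. \tag{5}$$

Convergence in $\mathcal{H}_K$ implies pointwise convergence. Hence, at any input where $\mathbf{f}^*$ has a single largest component, the two methods assign the same class for all small $\lambda$. This is a precise form of Theorem 2 of Zhu & Hastie (2004), whose proof they omitted.

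## 5 Discussion

The two halves of the proof separate the roles of the loss and the penalty. The likelihood keeps the KLR margin within a constant of the best margin available at radius $s$, whatever the norm. The Hilbert norm turns this into convergence of the direction. The argument is specific to the logistic likelihood, and does not replace the results for general losses in Rosset *et al.* (2004) and Ji *et al.* (2020).

## Appendix

### Proof of Theorem 1

Every $f$ satisfies $m(f)\le D\|\boldsymbol{\beta}\|$. For $\boldsymbol{\beta}\ne\mathbf{0}$ this is (1) after rescaling, and for $\boldsymbol{\beta}=\mathbf{0}$ it holds because a constant cannot separate two classes.

Let $f^*$ and $\hat f$ be the functions given by the solutions of (1) and (2), and put $\mathbf{u}=\hat{\boldsymbol{\beta}}(s)/s$. Then

$$1+e^{-m(\hat f)}\ \le\ e^{G(\hat f)}\ \le\ e^{G(sf^*)}\ \le\ \left(1+e^{-sD}\right)^n\ \le\ 1+2^ne^{-sD}. \tag{6}$$

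In order, these inequalities use that every factor of $e^{G(\hat f)}$ is at least 1, that $sf^*$ is feasible in (2), that $m(f^*)=D$, and the binomial bound (4).

Hence $m(\hat f)\ge sD-n\ln2$. A minimum of sums is at least the sum of the minima, so

$$D\,\|\mathbf{u}+\boldsymbol{\beta}^*\|\ \ge\ m\big(\hat f/s+f^*\big)\ \ge\ 2D-\frac{n\ln2}{s}. \tag{7}$$

Both $\mathbf{u}$ and $\boldsymbol{\beta}^*$ lie in the unit ball. The parallelogram law and $4-a^2\le4(2-a)$ therefore give

$$\|\mathbf{u}-\boldsymbol{\beta}^*\|^2\ \le\ 4-\|\mathbf{u}+\boldsymbol{\beta}^*\|^2\ \le\ 4\left(2-\|\mathbf{u}+\boldsymbol{\beta}^*\|\right)\ \le\ \frac{4n\ln2}{sD}. \tag{8}$$

This is (3). Since $\boldsymbol{\beta}^*$ was an arbitrary solution and a path has at most one limit, $\boldsymbol{\beta}^*$ is unique. □

**Remarks:** The following points go beyond the original statement and are not used above. Write $R=\max_i\|\mathbf{h}(\mathbf{x}_i)\|$.

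(a) *The constant.* One may replace $n\ln2$ by $\ln(2n)$ in (3). If $sD\ge\ln n$, then $t=e^{-sD}$ satisfies $nt\le1$, and we can use $(1+t)^n\le e^{nt}\le1+2nt$ in place of (4). If $sD<\ln n$, the claimed bound exceeds 4 and is trivial.

(b) *The intercept.* The margin of $f^*$ is attained in both classes, since otherwise shifting $\beta_0^*$ would increase it. Applying $y_i\hat f(\mathbf{x}_i)\ge sD-n\ln2$ at one such point from each class gives

$$\left|\hat\beta_0(s)/s-\beta_0^*\right|\le\frac{n\ln2}{s}+R\,\|\mathbf{u}-\boldsymbol{\beta}^*\|\to0.$$

The proof of Theorem 1 also applies to the model with no intercept.

(c) *Other norms.* Suppose that (1) and (2) use some other norm on a finite-dimensional space, so that (1) may have several solutions. Line (6) is unchanged, and $m(\hat f/s)\ge D-(n\ln2)/s$. By continuity of $m$, every convergence point of the normalized coefficients maximizes the margin.

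(d) *Existence.* The original statement takes the solutions as given, and they do exist. Projecting $\boldsymbol{\beta}$ onto the span of the $\mathbf{h}(\mathbf{x}_i)$ preserves $m$ and $G$ and does not increase the norm. On $\|\boldsymbol{\beta}\|\le s$ we have $G(f)\ge-m(f)\ge|\beta_0|-sR$. Thus minimizing $G$ and maximizing $m$ both reduce to continuous problems on compact sets. For $s=1$ the maximum of $m$ is positive, so by scaling it is attained with $\|\boldsymbol{\beta}\|=1$.

### Proof of Theorem 2

Write $\hat{\mathbf{f}}=\hat{\mathbf{f}}_\lambda$ and $s=s_\lambda$. Since $\hat{\mathbf{f}}$ and $s\mathbf{f}^*$ pay the same penalty, $G(\hat{\mathbf{f}})\le G(s\mathbf{f}^*)$. Expanding the power as in (4), we obtain

$$1+e^{-m(\hat{\mathbf{f}})}\le e^{G(\hat{\mathbf{f}})}\le\left(1+(C-1)e^{-sD}\right)^n\le1+C^ne^{-sD},$$

so $m(\hat{\mathbf{f}})\ge sD-n\ln C$. By rescaling, $m(\mathbf{f})\le D\|\mathbf{f}\|$ for every $\mathbf{f}$. Lines (7) and (8), with $\hat{\mathbf{f}}/s$, $\mathbf{f}^*$ and $\ln C$ in place of $\mathbf{u}$, $\boldsymbol{\beta}^*$ and $\ln2$, now give (5).

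Finally, $m(\hat{\mathbf{f}})\le sD$, and comparing the penalized criterion at $\hat{\mathbf{f}}$ and at $\lambda^{-1/4}\mathbf{f}^*$ gives

$$\ln\left(1+e^{-sD}\right)\le G(\hat{\mathbf{f}})\le G\big(\lambda^{-1/4}\mathbf{f}^*\big)+\frac n2\sqrt\lambda.$$

The right side tends to 0 as $\lambda\to0$, because $D>0$. Hence $s\to\infty$. □
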